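# Convexification of sparse logistic regression without a ridge term: exactness on Gaussian designs and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex relaxations of $\ell_0$-penalized logistic regression with combinatorial constraints, when there is neither a ridge term nor a bound on the coefficients. We derive conic quadratic inequalities that are valid for every dataset. Suppose that $n$ observations have $p$ well-conditioned Gaussian features, that at most $q$ features may be selected, and that the penalty is a large enough multiple of $\log p$. Suppose also that the labels follow a logistic model with a bounded coefficient vector, a feasible support and detectable nonzero coefficients. Then a polynomial-size relaxation is exact with high probability once $n\gtrsim p+(pq)^{2/3}$, up to logarithmic factors. Without constraints this is $p^{4/3}$, whereas least squares needs only $n\gtrsim p$. If a planted sparse vector problem is hard, then no polynomial-time bounding method can improve these exponents. We prove the hardness hypothesis for low-degree polynomial tests only.

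## 1. Introduction

Given a nonempty set $Q\subseteq\{0,1\}^p$, a matrix $X\in\mathbb R^{n\times p}$ with rows $x_i$, and labels $y\in\{-1,1\}^n$, let
$$f(\beta)=\sum_{i=1}^n\ell_i(x_i^\top\beta),\qquad \ell_i(u)=\log(1+e^{-y_iu}).$$
We seek convex relaxations of
$$Z_Q=\{(z,\beta,t)\in Q\times\mathbb R^p\times\mathbb R\mid f(\beta)\le t,\ \beta_j(1-z_j)=0\ \ \forall j\in[p]\}$$
that prove optimality in the sparse logistic regression problem
$$\mathrm{OPT}=\inf\{t+\mu\mathbf 1^\top z\mid (z,\beta,t)\in Z_Q\},\qquad \mu\ge0.\tag{1}$$

For least squares, strong relaxations come from splitting the loss into separable or rank-one quadratics and convexifying each piece [1, 6, 7]. Wei, Gómez and Küçükyavuz [19] describe the convex hull of such a piece for an arbitrary convex function and an arbitrary $Q$. They also identify the remaining obstacle for (1): the logistic loss has no separable term and no comparable splitting. They therefore convexify one observation at a time, which helps when the rows of $X$ are sparse. If $X$ has no zero entry and $Q=\{0,1\}^p$, that relaxation exceeds the trivial bound $\inf f$ by at most $\mu$.

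Later convex hull results concern low-rank functions or structured quadratics [4, 9, 16]. Perspective relaxations of generalized linear models rely on an added ridge term [13, 15]. Replacing $f$ by its Taylor polynomial is a classical device in subset selection [12], but it gives no valid bound. Self-concordance [2] validates it where $\max_i\|x_i\|\,\|\delta\|\lesssim1$ for the step $\delta$. On Gaussian designs this covers an excess loss of order $n/p$. Our proof of optimality needs an excess loss of about $p$ in the unconstrained case, so this route would require $n\gtrsim p^2$.

The difficulty is that a step might move a few predictions very far, to where the loss is nearly linear. Excluding this amounts to bounding a sparse singular value of $X$. Diakonikolas, Hopkins, Pensia and Tiegel [5] certify such bounds for Gaussian matrices and sets of up to about $n^{3/2}/p^{1+\varepsilon}$ rows, using sum-of-squares proofs whose degree grows as $\varepsilon\to0$. The scale $n^{3/2}/p$ also governs the planted sparse vector problem [10, 14].

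**Contributions.** Let $q\in[p]$ be an upper bound on $\mathbf 1^\top z$ over $Q$.

1. We give conic quadratic inequalities for $Z_Q$ that are valid for all data and all $Q$ (Theorem 1). They rest on a sparse singular value bound that needs only eigenvalue computations. On Gaussian designs it reaches the scale of [5] with a logarithm in place of $p^\varepsilon$.
2. On well-conditioned Gaussian designs with $n\gtrsim p$, we reduce (1) to least squares within a factor $1\pm\varepsilon$, with a certified lower bound. The reduction holds up to an excess loss of order $\min\{n,n^{3/2}/(p\log n)\}$, for all $Q$ and all labels with a bounded maximum likelihood estimate (Theorem 2).
3. If moreover the logistic model holds with a bounded, feasible and detectable signal, and $\mu$ is a large multiple of $\log p$, then a polynomial-size relaxation is exact for $n\gtrsim p+(pq\log^2p)^{2/3}$ (Theorem 3).
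4. Under a planted sparse vector hypothesis, no polynomial-time method closes the gap for a cardinality constraint and $o(q)$ true features when $p^{1+\varepsilon}\le n\le(pq)^{2/3-\varepsilon}$ (Theorem 4). Least squares is easy in this range.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and put $A_i=x_ix_i^\top$. We set $0/0=0$ and $a/0=\infty$ for $a>0$. We have $|\ell_i'|\le1$ and $\ell_i''(u)=\varphi(u):=e^u/(1+e^u)^2$, with
$$0<\varphi\le\tfrac14,\qquad e^{-|h|}\le\varphi(u+h)/\varphi(u)\le e^{|h|}.$$
Throughout, $P$ is any polytope with
$$Q\subseteq P\subseteq\{z\in[0,1]^p\mid\mathbf 1^\top z\le q\}.$$
It may be $\operatorname{conv}(Q)$ or the cardinality polytope itself. We work in real arithmetic and treat eigenvalue problems and convex programs as solved exactly.

## 2. Convexification of $Z_Q$

The data are arbitrary in this section. Fix a reference point $\bar\beta$, and let
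$$\gamma=\nabla f(\bar\beta),\qquad D(\delta)=f(\bar\beta+\delta)-f(\bar\beta)-\gamma^\top\delta .$$

### 2.1 A quadratic minorant

We first bound the curvature that a few observations can carry.

**Definition 1.** For $s>0$, a number $\theta$ is *$s$-admissible* if $\|\sum_iw_iA_i\|\le\theta$ for all $w\in[0,1]^n$ with $\mathbf 1^\top w\le s$.

Let $B$ be the symmetric $np\times np$ matrix whose $(i,j)$ block is $A_jA_i$ for $i\ne j$, and zero for $i=j$. The order of the factors matters. Reversing them preserves the quadratic form on product vectors and can reduce the norm greatly. This device comes from certificates for random 3-tensors [8, 11]. Put
$$\Pi=(I_n-\tfrac1n\mathbf 1\mathbf 1^\top)\otimes I_p,\qquad \Lambda=\|\Pi B\Pi\|,\qquad \nu=\max_i\|x_i\|^2 .$$

**Proposition 1.** *The number $\Theta(s)=2\nu+2s\|X\|^2/n+\sqrt{s\Lambda}$ is $s$-admissible.*

*Proof.* Take $w$ as in Definition 1. Let $\lambda$ be the largest eigenvalue of $\sum_iw_iA_i$, with unit eigenvector $v$. Put
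$$\bar w=\mathbf 1^\top w/n,\qquad u=w-\bar w\mathbf 1,\qquad b=s\|X\|^2/n,\qquad F=\sum_iu_iA_i .$$
Since $\|\bar w\sum_iA_i\|\le b$, we have $\|Fv\|\ge\lambda-b$. Moreover $u_i^2\le w_i+\bar w$, $\|u\|^2\le s$, and $\Pi(u\otimes v)=u\otimes v$. As $v^\top A_iA_jv=v^\top A_jA_iv$,
$$\|Fv\|^2=\sum_iu_i^2\|x_i\|^2(x_i^\top v)^2+(u\otimes v)^\top B(u\otimes v)\le\nu(\lambda+b)+s\Lambda .$$
If $\lambda<b$ there is nothing to prove. Otherwise $(\lambda-b)^2\le\nu(\lambda-b)+2\nu b+s\Lambda$, so
$$\lambda-b\le\nu+\sqrt{2\nu b}+\sqrt{s\Lambda}\le2\nu+b/2+\sqrt{s\Lambda}.\qquad\square$$

**Proposition 2.** *Let $\eta,s>0$, let $\theta$ be $s$-admissible, and set*
$$M=\tfrac12e^{-\eta}\nabla^2f(\bar\beta)-\tfrac\theta8I,\qquad L=\eta^2s/8 .$$
*Then $D(\delta)\ge\min\{\delta^\top M\delta,L\}$ for all $\delta$.*

*Proof.* Let $u_i=x_i^\top\delta$ and $c_i=e^{-\eta}\varphi(x_i^\top\bar\beta)$. We have $\ell_i''\ge c_i$ within distance $\eta$ of $x_i^\top\bar\beta$. By convexity of $\ell_i$,
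$$D(\delta)\ge\tfrac12\sum_ic_i\min\{u_i^2,\eta^2\}.$$
Set $w_i=4c_i\in[0,1]$ if $|u_i|>\eta$, and $w_i=0$ otherwise. If $\mathbf 1^\top w\ge s$, the right side is at least $L$. If not, it is at least
$$\tfrac12\sum_ic_iu_i^2-\tfrac18\sum_iw_iu_i^2\ge\delta^\top M\delta.\qquad\square$$

The same proof applies to any twice differentiable convex losses, with $M=\frac12\sum_ic_iA_i-\frac\theta8I$ and any local curvature bounds $c_i\in[0,\frac14]$.

### 2.2 Valid inequalities

If $d=\lambda_{\min}(M)$ is positive, Proposition 2 gives
$$D(\delta)\ge\min\{d\|\delta\|^2,L\}\qquad\forall\delta .\tag{2}$$
The truncation at $L$ prevents a direct use of the perspective reformulation. We absorb it with a second, scaled copy of the indicator variables.

**Theorem 1.** *Suppose (2) holds with $d,L>0$. For each $(z,\beta,t)\in\operatorname{conv}(Z_Q)$ there are $\omega_0\ge0$ and $\omega\in\omega_0P$ such that*
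$$t\ge f(\bar\beta)+\gamma^\top(\beta-\bar\beta)+\frac L4\omega_0+d\sum_{j=1}^p\left[\frac{(\beta_j-\bar\beta_jz_j)^2}{z_j+\omega_j}+\frac{\bar\beta_j^2(1-z_j)^2}{1-z_j+\omega_0-\omega_j}\right].\tag{3}$$

*Proof.* The conditions are jointly convex in $(z,\beta,t,\omega_0,\omega)$, so it suffices to consider a point of $Z_Q$. Put $\delta=\beta-\bar\beta$ and $\omega=\omega_0z$. The sum in (3) then equals $\|\delta\|^2/(1+\omega_0)$. We need $\omega_0\ge0$ with
$$D(\delta)\ge\frac{d\|\delta\|^2}{1+\omega_0}+\frac L4\omega_0 .$$
Let $r=\|\delta\|\sqrt{d/L}$. If $r\le1$, take $\omega_0=0$. If $r>1$, convexity and $D(0)=0$ give $D(\delta)\ge rD(\delta/r)\ge rL$. The choice $1+\omega_0=2r$ makes the right side $rL-L/4$. $\square$

Inequality (3) needs $2p$ rotated second-order cones and one copy of $P$. Fixing $\omega_0=0$ gives the perspective reformulation of a separable quadratic, which is ideal for that quadratic when $P=\operatorname{conv}(Q)$ [19, Theorem 3]. The next result shows when a single inequality (3) proves optimality.

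**Proposition 3.** *Let $S\subseteq[p]$ with $\mathbf 1_S\in Q$. Let $\bar\beta$ be supported on $S$, with $\gamma_j=0$ for $j\in S$. Suppose (2) holds with $d,L>0$, and*
$$\gamma_j^2<4d\mu\ \ (j\notin S),\qquad d\bar\beta_j^2>\mu\ \ (j\in S),\qquad L\ge8\mu q .$$
*Then the minimum of $t+\mu\mathbf 1^\top z$ subject to $z\in P$, $\omega_0\ge0$, $\omega\in\omega_0P$ and (3) equals $\mathrm{OPT}=f(\bar\beta)+\mu|S|$. Every minimizer has $(z,\beta)=(\mathbf 1_S,\bar\beta)$.*

*Proof.* For $j\notin S$, minimizing over $\beta_j$ gives
$$\gamma_j\beta_j+\frac{d\beta_j^2}{z_j+\omega_j}\ge-\frac{\gamma_j^2}{4d}(z_j+\omega_j)\ge-\mu(z_j+\omega_j).$$
For $j\in S$, drop the first fraction in (3). Using $a^2/b\ge2a-b$,
$$\frac{d\bar\beta_j^2(1-z_j)^2}{1-z_j+\omega_0-\omega_j}\ge\mu(1-z_j)-\mu(\omega_0-\omega_j).$$
Summing over $j$,
$$t+\mu\mathbf 1^\top z\ge f(\bar\beta)+\mu|S|+\frac L4\omega_0-\mu\Big[\sum_{j\notin S}\omega_j+\sum_{j\in S}(\omega_0-\omega_j)\Big].$$
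The bracket is at most $2q\omega_0$, so the objective is at least $f(\bar\beta)+\mu|S|$. The point $(\mathbf 1_S,\bar\beta,f(\bar\beta))\in Z_Q$ attains this value. By Theorem 1, it is optimal both for the relaxation and for (1).

By the strict inequalities, equality forces $z_j=\omega_j=\beta_j=0$ for $j\notin S$, and $z_j=1$ for $j\in S$. The dropped fractions must vanish too, so $\beta=\bar\beta$. $\square$

## 3. Gaussian designs

From now on the rows $x_i$ are independent $\mathcal N(0,\Sigma)$ vectors with $\kappa^{-1}I\preceq\Sigma\preceq I$. The relaxations do not use $\Sigma$. We let $p\to\infty$ with $p\le n\le e^p$, and "w.h.p." means with probability tending to one. Fix $\kappa,R\ge1$. The positive constants $c,C$ depend only on fixed parameters and may change from line to line. Standard subgaussian, singular value and VC bounds are taken from [18]. Define
$$N=\min\Big\{n,\ \frac{n^{3/2}}{p\log n}\Big\}.$$

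We begin with two lemmas on the design.

**Lemma 1.** *W.h.p., $\Lambda\le C(n+p\sqrt n\log n)$, and*
$$\Theta(s)\le C\big(p+n\sqrt{s/N}\big)\qquad\text{for all }s\le N .$$

*Proof.* We use the matrix Chernoff bound [17] in the following form. If $T_i$ are independent positive semidefinite matrices of order at most $n^2$, then for any $K>0$,
$$\mathbb P\Big(\big\|\textstyle\sum_iT_i\big\|>2\big\|\sum_i\mathbb ET_i\big\|+12K\log n\Big)\le n^{-10}+\mathbb P\big(\max_i\|T_i\|>K\big).\tag{4}$$
This is the bounded case applied to $T_i1\{\|T_i\|\le K\}$.

With probability at least $1-n^{-10}$, the following event $\mathcal E$ holds:
$$\nu\le Cp,\qquad\|X\|^2\le Cn,\qquad\max_{i\ne j}(x_i^\top x_j)^2\le Cp\log n .$$

*Centering.* Let $\Phi_i=A_i-\Sigma$. Let $B^0$ have blocks $\Phi_j\Phi_i$ for $i\ne j$ and zero diagonal blocks. We have
$$A_jA_i=\Phi_j\Phi_i+(\Phi_j\Sigma+\Sigma\Phi_i+\Sigma^2).$$
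Each term in parentheses is constant in $i$ or in $j$. Its full block matrix, diagonal included, is therefore annihilated by multiplying by $\Pi$ on both sides. Hence $\Lambda\le\|B^0\|+Cp$ on $\mathcal E$.

*The Gram matrix.* For every matrix $F$,
$$\mathbb E\langle\Phi_i,F\rangle^2=\operatorname{Var}(x_i^\top Fx_i)\le2\|F\|_{\rm F}^2.\tag{5}$$
Let $\Gamma_{jl}=\operatorname{tr}(\Phi_j\Phi_l)$. Then $\|\Gamma\|=\|\sum_j\operatorname{vec}(\Phi_j)\operatorname{vec}(\Phi_j)^\top\|$, and $\|\Phi_j\|_{\rm F}^2\le Cp^2$ on $\mathcal E$. By (4) and (5), $\|\Gamma\|\le4n+Cp^2\log n$ with probability at least $1-2n^{-10}$.

*A decoupled block.* Fix $I\subseteq[n]$ with complement $J$. Let $B_I$ keep only the blocks of $B^0$ in $I\times J$. Its $i$th block row is $Z_i=[\Phi_j\Phi_i]_{j\in J}$, so $\|B_I\|^2=\|\sum_{i\in I}Z_i^\top Z_i\|$.

Conditionally on $(x_j)_{j\in J}$, the $Z_i$ are independent. For $W=(W_j)_{j\in J}$ with $W_j\in\mathbb R^p$, apply (5) to each coordinate of $Z_iW$. With $e_a$ the unit vectors, this gives the conditional bound
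$$\mathbb E\|Z_iW\|^2\le2\sum_{a=1}^p\Big\|\sum_{j\in J}\Phi_je_aW_j^\top\Big\|_{\rm F}^2=2\sum_{j,l\in J}\Gamma_{jl}W_j^\top W_l\le2\|\Gamma_{JJ}\|\,\|W\|^2 .$$
Next, for a unit vector $v$,
$$\Phi_i\Phi_jv=(x_i^\top x_j)(x_j^\top v)x_i-(x_j^\top v)\Sigma x_j-\Phi_i\Sigma v .$$
Summing squared norms over $j\in J$ shows that $\|Z_i\|^2\le Cp^2n\log n$ on $\mathcal E$. Apply (4) conditionally and integrate. With probability $1-O(n^{-10})$,
$$\|B_I\|^2\le4n\|\Gamma\|+Cp^2n\log^2n\le C(n^2+p^2n\log^2n).\tag{6}$$

*Averaging.* For a uniformly random $I$, we have $B^0=4\,\mathbb E_IB_I$. By Markov's inequality, w.h.p. (6) fails for at most a fraction $n^{-5}$ of the sets $I$. On $\mathcal E$, every $I$ satisfies $\|B_I\|\le Cnp^2\le Cn^3$. This proves the bound on $\Lambda$.

That bound gives $\Lambda\le Cn^2/N$. Since $s\le n\sqrt{s/N}$ for $s\le N$, the bound on $\Theta$ follows. $\square$

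**Lemma 2.** *There is $c_0>0$ such that, if $n\ge Cp$, then w.h.p. $\nabla^2f(\beta)\succeq c_0nI$ for all $y$ and all $\|\beta\|\le R+1$.*

*Proof.* For such a $\beta$ and a unit vector $v$, the set
$$\{x\mid|x^\top\beta|\le2R+2,\ (x^\top v)^2\ge1/(4\kappa)\}$$
has probability at least $1/2$. These sets form a class of VC dimension $O(p)$, so w.h.p. each contains at least $n/4$ rows. Hence $v^\top\nabla^2f(\beta)v\ge n\varphi(2R+2)/(16\kappa)$. $\square$

### 3.1 Arbitrary labels

Suppose $f$ has a minimizer $\hat\beta$. Let $\psi(\delta)=\frac12\delta^\top\nabla^2f(\hat\beta)\delta$, and consider the least squares problem
$$\mathrm{OPT}_2=\min\{\psi(\beta-\hat\beta)+\mu\mathbf 1^\top z\mid z\in Q,\ \beta_j(1-z_j)=0\ \forall j\}.$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. There are $c,c',C>0$ such that, if $n\ge Cp$, then w.h.p. the following hold for all $Q$, all $\mu\ge0$, and all $y$ for which $\hat\beta$ exists and $\|\hat\beta\|\le R$.*

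*(a) With $\bar\beta=\hat\beta$, $\eta=\varepsilon/2$, $s=c'N$ and $\theta=\Theta(s)$, Proposition 2 has $M\succeq\frac{1-\varepsilon}2\nabla^2f(\hat\beta)$ and $L\ge cN$. It therefore certifies*
$$\mathrm{OPT}-f(\hat\beta)\ge\min\{(1-\varepsilon)\mathrm{OPT}_2,\ cN\}.$$

*(b) If $\mathrm{OPT}_2\le cN$, then $\mathrm{OPT}-f(\hat\beta)\le(1+\varepsilon)\mathrm{OPT}_2$.*

*Proof.* By Lemma 1, we can choose $c'$ and $C$ so that $\theta\le\varepsilon c_0n$. Lemma 2 then gives $\frac\theta8\|\delta\|^2\le\frac\varepsilon4\psi(\delta)$. Since $e^{-\eta}\ge1-\varepsilon/2$ and $\gamma=0$, part (a) follows.

For (b), let $\hat\beta+\delta$ attain $\mathrm{OPT}_2$, so that $\psi(\delta)\le cN$. The number of indices with $|x_i^\top\delta|>\eta$ is at most $\|X\|^2\|\delta\|^2/\eta^2\le C\psi(\delta)$. This is at most $s$ if $c$ is small. Use $\ell_i''\le1/4$ for these indices, and $\ell_i''\le e^\eta\varphi(x_i^\top\hat\beta)$ for the others. Then
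$$D(\delta)\le e^\eta\psi(\delta)+\tfrac\theta8\|\delta\|^2\le(1+\varepsilon)\psi(\delta).\qquad\square$$

Thus every relaxation of the quadratic problem, including the semidefinite ones in [19], yields a valid bound for (1).

### 3.2 The well-specified case

We now specify a single relaxation, which we call (R). Rank the features by the absolute values of the least squares coefficients $\beta^{\rm ls}=X^+y$. For each $m=0,\dots,p$:

1. Let $\bar\beta$ minimize $f$ over the vectors supported on the top $m$ features. Skip $m$ if there is no unique minimizer.
2. Form $M$ and $L$ with $\eta=1$, $s=\lceil64\mu q\rceil$ and $\theta=\Theta(s)$.
3. If $d=\lambda_{\min}(M)>0$, impose (3) with its own variables $\omega_0\ge0$ and $\omega\in\omega_0P$.

Problem (R) minimizes $t+\mu\mathbf 1^\top z$ subject to these constraints, $z\in P$ and $t\ge0$. For $\mu>0$ it is a relaxation of (1) on every dataset. It has $O(p^2)$ rotated cones and at most $p+2$ copies of $P$. Its size is polynomial whenever that of $P$ is, for example when $P$ is the cardinality polytope.

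Consider the following model, with a constant $a_0\ge1$.

**(M)** Given $X$, the labels are independent with $\mathbb P(y_i=1)=1/(1+e^{-x_i^\top\beta^*})$. The support $S$ of $\beta^*$ has size $k$, and
$$\mathbf 1_S\in Q,\qquad\|\beta^*\|\le R,\qquad\mu\ge a_0\log p,\qquad|\beta_j^*|\ge a_0\sqrt{\mu/n}\ \ (j\in S).$$

**Theorem 3.** *There are $a_0,c,C$, depending only on $\kappa$ and $R$, with the following property. If (M) holds, $n\ge Cp$ and $\mu q\le cN$, then w.h.p. the value of (R) equals $\mathrm{OPT}$. Moreover, (R) and (1) have the same unique optimal pair $(z,\beta)$, and $z=\mathbf 1_S$.*

*For $\mu=a\log p$ with fixed $a\ge a_0$, the conditions on $n$ hold when*
$$n\ge C_a\big(p+(pq\log^2p)^{2/3}\big).\tag{7}$$

The proof uses the following statistical estimates.

**Lemma 3.** *Assume (M), with $a_0$ large enough, and $n\ge Cp$. W.h.p., $f$ has a unique minimizer $\bar\beta$ among the vectors supported on $S$, and:*

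*(a) $\|\bar\beta\|\le R+1$ and $f(\beta^*)-f(\bar\beta)\le C(k+\log p)$;*

*(b) $|\bar\beta_j|\ge|\beta_j^*|/2$ for $j\in S$;*

*(c) $\gamma_j^2\le4n\log p$ for $j\notin S$, where $\gamma=\nabla f(\bar\beta)$;*

*(d) $S$ consists of the top $k$ features in the least squares ranking.*

*Proof.* If $k=0$, only (c) needs proof. In the other parts we assume $k\ge1$.

(a) The gradient $\nabla_Sf(\beta^*)$ is a sum of $n$ independent centered subgaussian vectors. Its norm is therefore at most $C\sqrt{n(k+\log p)}$ w.h.p. By Lemma 2 and convexity, a unique minimizer exists and
$$\|\bar\beta-\beta^*\|\le C\sqrt{(k+\log p)/n}\le1.\tag{8}$$
By convexity, $f(\beta^*)-f(\bar\beta)$ is at most the product of the gradient norm and this distance.

(b) Put $b=\Sigma_{SS}^{1/2}\beta_S^*$, and write
$$\Sigma_{SS}^{1/2}(\bar\beta_S-\beta_S^*)=\alpha b+b^\perp,\qquad b^\perp\perp b .$$
Since $\|b\|\ge a_0\sqrt{k\mu/(\kappa n)}$, (8) gives $|\alpha|\le C/a_0$.

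The law of $(X_S\Sigma_{SS}^{-1/2},y)$ is invariant under orthogonal maps of the features that fix $b$. So the direction of $b^\perp$ is uniform in the orthogonal complement of $b$. Hence, w.h.p.,
$$\|\Sigma_{SS}^{-1/2}b^\perp\|_\infty\le C\|b^\perp\|\min\{1,\sqrt{(\log p)/k}\}\le C\sqrt{(\log p)/n}.$$
As $\bar\beta_S=(1+\alpha)\beta_S^*+\Sigma_{SS}^{-1/2}b^\perp$, the claim follows for large $a_0$.

(c) Column $j\notin S$ is a linear combination of the columns of $X_S$ plus a vector $\zeta_j\sim\mathcal N(0,\sigma_j^2I)$. Here $\sigma_j\le1$, and $\zeta_j$ is independent of $(X_S,y)$. The vector $r=(\ell_i'(x_i^\top\bar\beta))_i$ depends only on $(X_S,y)$, and satisfies $X_S^\top r=0$ and $\|r\|^2\le n$. So $\gamma_j=\zeta_j^\top r$, and a union bound gives (c).

(d) Put $G=X\Sigma^{-1/2}$, $\tau=\|\Sigma^{1/2}\beta^*\|$, $v=\Sigma^{1/2}\beta^*/\tau$ and $g=Gv$. Write $y=\hat cg+r$ with $r\perp g$, so that $\|r\|\le\sqrt n$. Let $\zeta=G^\top r/\|r\|$ and $K=G^\top G-\zeta\zeta^\top$.

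Given $(g,y)$, the vector $\zeta$ is $\mathcal N(0,I-vv^\top)$ and independent of $K$. Also $K\succeq nI/4$ w.h.p. By the Sherman–Morrison formula,
$$\beta^{\rm ls}=\frac{\hat c}\tau\beta^*+\frac{\|r\|\,\Sigma^{-1/2}K^{-1}\zeta}{1+\zeta^\top K^{-1}\zeta}.$$
Conditioning also on $K$ shows that the last term has $\ell_\infty$ norm at most $C\sqrt{(\log p)/n}$ w.h.p.

Since $\tau\le R$, we have $\mathbb Eg_iy_i=\mathbb Eg_i\tanh(\tau g_i/2)\ge c\tau$. So w.h.p.
$$\hat c=g^\top y/\|g\|^2\ge c\tau-C\sqrt{(\log p)/n}.$$
For large $a_0$, this makes $\hat c/\tau$ at least a positive constant independent of $a_0$. The lower bound on $|\beta_j^*|$ now gives (d). $\square$

*Proof of Theorem 3.* By Lemma 3(d), the point $\bar\beta$ of that lemma is one of the reference points of (R). By Lemma 1, suitable $c$ and $C$ ensure
$$\theta\le c_0n/2.\tag{9}$$
Lemmas 2 and 3(a) then give
$$d\ge c_0n\big(\tfrac1{2e}-\tfrac1{16}\big)\ge c_0n/10 .$$
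Also $L=s/8\ge8\mu q$. If $a_0>10/c_0$ and $a_0^2>40/c_0$, Lemma 3(b) and (c) give the other conditions of Proposition 3. The remaining constraints of (R) are valid for $Z_Q$, so the first claim follows.

Finally, let $C'$ be any constant. For large $C_a$, (7) implies $n\ge C'q\log p$, because $q\le p$. It also implies $n^{3/2}/\log n\ge C'pq\log p$, because the left side increases in $n$. Together these give $\mu q\le cN$. $\square$

**Remark 1.** The condition $\mu q\le cN$ was used only to obtain (9). If *any* $s$-admissible number satisfies (9), computable or not, the same proof gives $\mathrm{OPT}=f(\bar\beta)+\mu k$.

## 4. Special cases

Assume (M) with $\mu=a\log p$.

**Unconstrained case.** For $Q=\{0,1\}^p$, problem (1) is the logistic problem of [19], up to scaling. Relaxation (R) is exact w.h.p. for $n\ge C(p\log p)^{4/3}$, whatever the size of the true support.

**Cardinality constraint.** The constraint $\mathbf 1^\top z\le q$ enters (3) through $\omega\in\omega_0P$ and lowers the sample size required. If $q\le\sqrt p/\log^2p$, then $n\ge Cp$ suffices.

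**Hierarchy constraints.** Strong and weak hierarchy constraints can be added to $P$. The results of §2 hold for any features, including products of other features. Theorems 2 and 3 need Gaussian features and do not cover such products.

## 5. A note on least squares

Replace $f$ by $\|y-X\beta\|^2$, and let $y=X\beta^*+\mathcal N(0,I)$. Keep the other conditions of (M), and let $n\ge Cp$. Then (2) holds for *every* $L$, with $d=\lambda_{\min}(X^\top X)$, and $d\ge cn$ w.h.p.

Given $X$, the errors $\bar\beta_j-\beta_j^*$ and $\beta_j^{\rm ls}-\beta_j^*$ are centered Gaussians with variance at most $1/d$. The proof of Lemma 3(c) gives $\gamma_j^2\le Cn\log p$. So for large $a_0$ the ranking finds $S$, and Proposition 3 gives exactness for every $q$. Related exactness results with a ridge term appear in [15].

The term $(pq)^{2/3}$ in (7) is therefore absent for the quadratic loss.

## 6. Lower bounds

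We show that, conditionally, this term cannot be avoided for the logistic loss. Following the quiet planting method of [3], we hide a better solution in data that look typical.

Let $G\in\mathbb R^{n\times m}$ have independent standard normal entries. Let $\xi\in\{0,\pm1\}^n$ have independent entries with $\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=\rho/2$. Let $v$ be a random unit vector, with $G,\xi,v$ independent, and put $\sigma=(\log n)^{-2}$. The *planted sparse vector problem* asks to distinguish
$$\text{null: }Y=G,\qquad\text{planted: }Y=G\big(I-(1-\sigma)vv^\top\big)+\sqrt{(1-\sigma^2)/\rho}\;\xi v^\top.$$
The rows have identity covariance in both cases. We use two priors on $v$:

- **(U)** $v$ is uniform on the sphere.
- **(T)** $v$ is the normalization of $\mathbf 1_T-\frac hm\mathbf 1$, where $T$ is a uniform $h$-subset of $[m]$ and $\sqrt m\le h\le m/2$.

**Hypothesis H** (for a given prior). *Fix $\varepsilon>0$. If $m\le n$ and $\rho^2m^2\ge n^{1+\varepsilon}$, then no randomized polynomial-time test has both error probabilities tending to zero.*

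For (U), this is the noisy form of the hardness conjectured in the planted sparse vector literature [14]. The noise is there to exclude lattice algorithms [20]. For (T), it is a stronger assumption. We do not prove either. Appendix A proves the following evidence for both, by a calculation like that of [14].

**Proposition 4.** *Under the conditions of Hypothesis H, for either prior, every polynomial $\Psi$ of degree at most $n^{\varepsilon/5}$ satisfies*
$$|\mathbb E_{\rm planted}\Psi-\mathbb E_{\rm null}\Psi|\le o(1)\sqrt{\operatorname{Var}_{\rm null}\Psi},$$
*where the $o(1)$ does not depend on $\Psi$.*

A *bounding procedure* is a randomized polynomial-time algorithm that returns a number $\mathrm{LB}\le\mathrm{OPT}$ on every input. This covers every relaxation that can be built and solved in polynomial time. It also covers branch-and-bound stopped after polynomial time.

**Theorem 4.** *Assume (M), with $a_0$ as in Theorem 3, $\Sigma=I$, and $\mu=a\log p$ for fixed $a\ge a_0$. Fix $\varepsilon>0$ and let $n\ge p^{1+\varepsilon}$. Assume that the parameters, including $\beta^*$, are computable in polynomial time. There is $c>0$ such that:*

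*(a) Let $Q=\{z\in\{0,1\}^p\mid\mathbf 1^\top z\le q\}$, $k=o(q)$ and $n\le(pq)^{2/3-\varepsilon}$. Under Hypothesis H for (T), no bounding procedure achieves $\mathrm{LB}\ge\mathrm{OPT}-cq$ w.h.p.*

*(b) Let $Q=\{0,1\}^p$, $\beta^*=a_0\sqrt{\mu/n}\,\mathbf 1_S$ and $n\le k^{4/3-\varepsilon}$. Under Hypothesis H for (U), no bounding procedure achieves $\mathrm{LB}\ge\mathrm{OPT}-c\mu k$ w.h.p.*

Part (a) matches the exponents in (7) and allows very sparse signals. Part (b) shows that the exponent $4/3$ is already necessary under the standard prior.

*Proof.* Put $V=f(\beta^*)+\mu k$ and $\gamma^*=\nabla f(\beta^*)$.

**The optimum under the model.** Let $s=\lceil64\mu q\rceil$, with $q=p$ in (b). By convexity, $\max_{|I|=s}\|\sum_{i\in I}A_i\|$ is $s$-admissible. By a union bound over $I$, w.h.p. this number is at most
$$\big(\sqrt s+\sqrt p+2\sqrt{s\log n}\big)^2=O(p\log^2p)=o(n).$$
Remark 1 and Lemma 3(a) give, w.h.p.,
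$$\mathrm{OPT}\ge V-C(k+\log p).\tag{10}$$

**The cost of a step.** Since $|\ell_i'|\le1$ and $\ell_i''\le1/4$, every $\delta\in\mathbb R^p$ and $b\in\mathbb R^n$ satisfy
$$f(\beta^*+\delta)\le f(\beta^*)+\gamma^{*\top}\delta+\tfrac18\|X\delta-b\|^2+2\|b\|_1.\tag{11}$$
Indeed, subtracting $b$ from the predictions costs at most $\|b\|_1$. After the quadratic upper bound is applied, restoring $b$ in the linear term costs at most $\|b\|_1$ again.

In both cases below $\rho n\to\infty$. So w.h.p. $\|G\|\le3\sqrt n$ and $\|\xi\|_1\le2\rho n$.

**Case (a).** Take
$$m=p-k,\qquad h=\lfloor q/\log^2p\rfloor,\qquad\rho=h/(n\log p).$$
The range of $n$ gives $(pq)^2\ge n^{3+4\varepsilon}$ and $q\ge p^{1/2+\varepsilon}$. Hence $\rho^2m^2\ge n^{1+\varepsilon}$ and $\sqrt m\le h\le m/2$ for large $p$.

Given $Y$, draw $(X_S,y)$ from the model and $g\sim\mathcal N(0,I_m)$, independently of each other and of $Y$. Put
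$$r_i=-\ell_i'(x_i^\top\beta^*),\qquad u=r/\|r\|,\qquad E=\operatorname{diag}(\operatorname{sign}g).$$
Note that $r$ depends only on $(X_S,y)$. Define the remaining columns by
$$X_{S^c}=ug^\top+(I-uu^\top)YE .$$
If $Y$ is null, then $X_{S^c}$ is standard Gaussian given $(X_S,y)$. So the data follow the model exactly.

Now let $Y$ be planted. W.h.p. at least half of the rows satisfy $|x_i^\top\beta^*|\le2R$, so $\|r\|\ge c_1\sqrt n$ for a constant $c_1>0$. For $\tau>0$, set $\delta_S=0$ and $\delta_{S^c}=(\tau/h)E\mathbf 1_T$. Since $T$ is independent of $g$, w.h.p.
$$g^\top\delta_{S^c}=\frac\tau h\sum_{j\in T}|g_j|\in[\tau/2,\tau].$$
As $\gamma^*_{S^c}=-\|r\|g$, this gives $\gamma^{*\top}\delta\le-c_1\tau\sqrt n/2$.

We have $(\tau/h)\mathbf 1_T=(\tau/m)\mathbf 1+\alpha v$, where $0\le\alpha\le\tau/\sqrt h$ and $\mathbf 1\perp v$. Let $b=\alpha\sqrt{(1-\sigma^2)/\rho}\,\xi$. Then
$$X\delta-b=(g^\top\delta_{S^c}-u^\top b)\,u+(I-uu^\top)G\big(\tfrac\tau m\mathbf 1+\sigma\alpha v\big).$$
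Since $\mathbb E(u^\top b)^2\le\tau^2/h$, we have $|u^\top b|\le\tau$ w.h.p. For large $p$ we also have $m\ge q/2$ and $\sigma^2/h\le1/q$. Therefore
$$\|X\delta-b\|\le10\tau\sqrt{n/q},\qquad\|b\|_1\le2\tau\sqrt{n/\log p}.$$
Choose $\tau=c_1q/(50\sqrt n)$. By (11),
$$f(\beta^*+\delta)\le f(\beta^*)-c_1^2q/200+o(q).$$
This point uses at most $k+h\le q$ features, and $\mu h=o(q)$. With $c=c_1^2/800$, we get $\mathrm{OPT}\le V-3cq$ w.h.p.

Suppose a bounding procedure achieved $\mathrm{LB}\ge\mathrm{OPT}-cq$ w.h.p. under the model. Declare $Y$ null exactly when $\mathrm{LB}\ge V-2cq$. This test is correct w.h.p. in the null case by (10), and in the planted case because $\mathrm{LB}\le\mathrm{OPT}$. This contradicts Hypothesis H.

**Case (b).** Take $m=k$ and $\rho=k/n$, so that $\rho^2m^2=k^4/n^2\ge n^{1+\varepsilon}$. Put $X_S=Y$, fill the other columns with independent standard normals, and draw $y$ from the logistic law with coefficients $\beta^*$. A null $Y$ again gives the model exactly.

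Let $Y$ be planted, and write $v=g/\|g\|$ with $g\sim\mathcal N(0,I_k)$. Put
$$\tau=a_0\sqrt{\mu/n},\qquad T=\{j\in S\mid|g_j-1|\le1/(3a_0)\}.$$
W.h.p. $|T|\ge c_2k$ for a constant $c_2>0$. Let $\delta=-\tau g+r$ on $S$ and $\delta=0$ elsewhere, where $r_j=\tau(g_j-1)$ on $T$ and $r_j=0$ off $T$. Then $\beta^*+\delta$ vanishes on $T$, which saves $\mu|T|$ in the penalty. Also $\|\delta\|=O(\sqrt{\mu k/n})$ w.h.p.

Apply (11) with $b=\sqrt{(1-\sigma^2)/\rho}\,(v^\top\delta_S)\,\xi$. W.h.p.,
$$\|b\|_1=O(k\sqrt\mu),\qquad\tfrac18\|X\delta-b\|^2\le\tfrac94n\big(\sigma^2\tau^2\|g\|^2+\|r\|^2\big)\le o(\mu k)+\mu|T|/4 .$$
The labels follow the logistic law given $X$, so $\mathbb E\|\gamma^*_S\|^2\le\mathbb E\|Y\|_{\rm F}^2=nk$. By Markov's inequality, w.h.p. $\|\gamma_S^*\|\le\mu^{1/4}\sqrt{nk}$, and hence $\gamma^{*\top}\delta=o(\mu k)$.

Thus $\mathrm{OPT}\le V-c_2\mu k/2$ w.h.p. The error in (10) is $o(\mu k)$. With $c=c_2/8$, comparing $\mathrm{LB}$ with $V-2c\mu k$ gives a contradiction as in case (a). $\square$

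**Remark 2.** In case (a), the data are affine in $Y$ once $(X_S,y,g)$ is fixed. Applying Proposition 4 conditionally, and then Jensen's inequality, gives an unconditional statement. In the sense of that proposition, no polynomial in $(X,y)$ of degree at most $n^{\varepsilon/5}$ distinguishes the model from the planted data. Yet w.h.p. $\mathrm{OPT}\ge V-o(q)$ under the former and $\mathrm{OPT}\le V-3cq$ under the latter.

**Remark 3.** Throughout the range of Theorem 4, the optimal solution is w.h.p. among the $p+1$ reference points of (R), by Lemma 3(d) and Remark 1. The hardness concerns only proving that it is optimal.

## 7. Conclusions

The logistic loss has no separable part, but a truncated separable minorant can be certified from the data. This is enough to carry quadratic convexifications over to (1). Under the Gaussian model (M) with $\mu$ of order $\log p$, the resulting relaxation is exact from $p+(pq)^{2/3}$ observations, up to logarithms. The exponents are optimal if Hypothesis H holds. We have not tested the inequalities numerically, and their strength on product features remains open.

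## References

1. A. Atamtürk, A. Gómez. Rank-one convexification for sparse regression. Preprint, 2019.
2. F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 2010.
3. A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.
4. S. Choi, S. Fattahi, A. Gómez, S. Han, L. Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815, 2026.
5. I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. *STOC*, 2025.
6. H. Dong, K. Chen, J. Linderoth. Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083, 2015.
7. A. Frangioni, C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Program.* 106, 2006.
8. R. Ge, T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. *APPROX/RANDOM*, 2015.
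9. S. Han, A. Gómez. Compact extended formulations for low-rank functions with indicator variables. Preprint, 2021.
10. S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.
11. S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.
12. J. Lawless, K. Singhal. Efficient screening of nonnormal regression models. *Biometrics* 34, 1978.
13. J. Liu, A. Lodi, S. Shafiee. GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs. arXiv:2603.01306, 2026.
14. C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. Preprint, 2021.
15. M. Pilanci, M. Wainwright, L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.* 151, 2015.
16. S. Shafiee, F. Kılınç-Karzan. Constrained optimization of rank-one functions with indicator variables. arXiv:2303.18158, 2023.
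17. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. L. Wei, A. Gómez, S. Küçükyavuz. Ideal formulations for constrained convex optimization problems with indicator variables. arXiv:2007.00107, 2020.
20. I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## Appendix A. Proof of Proposition 4

Let $K=\lfloor n^{\varepsilon/5}\rfloor$. Let $\mathcal L^{\le K}$ be the projection of the likelihood ratio onto the polynomials of degree at most $K$, under the null law. By Cauchy–Schwarz, it suffices to show that $\|\mathcal L^{\le K}\|^2\to1$.

Let $H_t$ be the orthonormal Hermite polynomials. Put $c_t=\mathbb EH_t((Yv)_1)$ under the planted law. Then
$$c_t=(1-\sigma^2)^{t/2}\,\mathbb EH_t(\xi_1/\sqrt\rho).$$
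So $c_0=1$, $c_2=0$, and $c_t=0$ for odd $t$. For a standard normal $Z$, we have $\sqrt{t!}\,H_t(x)=\mathbb E(x+\mathrm iZ)^t$. This gives $|H_t(x)|\le(4\max\{1,|x|\})^t$, and hence
$$|c_t|\le2\cdot4^t\rho^{1-t/2}\qquad(t\ge4).$$

Let $v'$ be an independent copy of $v$. For a standard Gaussian vector $x$,
$$\mathbb E_xH_t(x^\top v)H_{t'}(x^\top v')=1\{t=t'\}(v^\top v')^t .$$
Expanding the likelihood ratio row by row therefore gives
$$\|\mathcal L^{\le K}\|^2=\sum_{t_1+\dots+t_n\le K}\Big(\prod_ic_{t_i}^2\Big)\,\mathbb E(v^\top v')^{t_1+\dots+t_n}.$$

For even $t\le K$, both priors satisfy $\mathbb E(v^\top v')^t\le r^t$ with $r=CK/\sqrt m$. For (U), this is the usual bound on spherical moments. For (T),
$$v^\top v'=\frac{|T\cap T'|-h^2/m}{h(1-h/m)} .$$
Bernstein's inequality also holds for sampling without replacement. It bounds the $L^t$ norm of this variable by $C(\sqrt{t/m}+t/h)$, and $h\ge\sqrt m$.

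Finally, $\rho^2m\ge n^\varepsilon$, so $r/\rho\to0$. Therefore
$$1\le\|\mathcal L^{\le K}\|^2\le\Big(1+4\rho^2\sum_{t\ge4}(16r/\rho)^t\Big)^n\le\exp\Big(\frac{CnK^4}{\rho^2m^2}\Big)\le\exp\big(Cn^{-\varepsilon/5}\big)\to1.\qquad\square$$
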